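# Spurious Swap Minima in Best Subset Selection: Where the Hierarchy Collapses under Independent Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazimeh and Mazumder arranged the local minima of $L_0$-penalized least squares in a hierarchy. A solution has level $k$ if no swap of up to $k$ variables, followed by a refit, improves it. We determine, up to powers of $\log(np)$, the first level at which the global minimizer is the only sparse solution left. The result holds for designs with independent Gaussian entries, Gaussian noise of level $\sigma$, and every sparse coefficient vector, with no minimum-signal condition. It assumes a selection threshold between $\sigma$ and $\sigma\log(np)$, and a sample size $n$ that exceeds the numbers of true variables and of expected false selections by a polylogarithmic factor. The level is $\max\{1,D^2/n\}$, where $D$ is Tibshirani's search degrees of freedom for an orthonormal design with the same coefficients. The main part is the lower bound. When $k$ is below $D^2/n$ by a polylogarithmic factor, there are with high probability superpolynomially many spurious minima of level $k$, all of them nearly optimal.

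## 1 Introduction

Let $y\in\mathbb R^n$ be a response and $X\in\mathbb R^{n\times p}$ a design matrix. The penalized form of best subset selection is

$$\min_{\beta\in\mathbb R^p}\ F(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_0\|\beta\|_0. \tag{1}$$

Subset selection is NP-hard [15]. Mixed integer optimization can solve instances of moderate size [3], and larger ones are usually treated by local search.

Hazimeh and Mazumder [11] classified the points at which local search can stop. Their strongest classes are the *full swap inescapable minima of order $k$*, written FSI($k$). These classes shrink as $k$ grows, and for large $k$ they contain only global minimizers. The experiments in [11] use $k\le5$, and the paper does not say how large $k$ must be. This number measures the distance between swap search and best subset selection, and it is our subject.

**What is known:** For independent Gaussian designs and $s$ true variables, earlier results cover two regimes. If $n\gtrsim s\log p$ and all true coefficients are large, single swaps suffice [9]. If $n$ is well below $s\log p$, an overlap gap obstructs local search for binary signals [8]. Together these results might suggest that swap search becomes exact once the sample is large enough for the design to be nearly orthogonal on sparse supports.

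**Our contributions:** We show that this is false, and we identify the quantity that decides the matter. Suppose $y=X\beta^\dagger+\epsilon$ with noise level $\sigma$. Put $\tau=\sqrt{2\lambda_0}/\sigma$, let $\phi$ be the standard normal density, and define

$$D=\tau\sum_{j=1}^p\Big[\phi\big(\tau-\beta^\dagger_j/\sigma\big)+\phi\big(\tau+\beta^\dagger_j/\sigma\big)\Big]. \tag{2}$$

Tibshirani [18] showed that, for an orthonormal design, $D$ is the amount by which the degrees of freedom of (1) exceed the expected model size. He named it the *search degrees of freedom*. Up to the factor $\tau$, it counts the variables that lie near the selection threshold.

The following results hold for independent Gaussian designs under Assumption 1, which requires $1\le\tau\le\log(np)$ and a sample size above the effective sparsity by a polylogarithmic factor.

1. **Spurious minima below $D^2/n$.** If $k$ is smaller than $D^2/n$ by a polylogarithmic factor, then with high probability there are superpolynomially many non-global FSI($k$) minima. If this factor and the one in the sample size are powers of $n$, there are at least $\exp(n^c)$ of them (Theorem 2).
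2. **A matching upper bound.** If $k$ exceeds $D^2/n$ by a polylogarithmic factor, then with high probability the global minimizer is the only sparse FSI($k$) minimum (Theorem 1). The two bounds match, up to logarithms, for each individual $\beta^\dagger$.
3. **A way to count local minima without moment calculations.** We move $y$ slightly against its own best subset. This raises the Gaussian density of $y$ by a large factor, so many responses must be sent to the same point. We then show that the best subset of each of these responses is an FSI($k$) minimum for all the others.

### 1.1 Related work

Swap optimality conditions for sparse problems go back to Beck and Eldar [1], and the hierarchy studied here is due to [11]. The closest landscape results are those of Gamarnik and Zadik [8, 9], described above. They concern the cardinality-constrained problem, and their obstruction occurs at sample sizes where efficient recovery is believed to be impossible. Our spurious minima occur at sample sizes where estimation is easy.

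Other work shows that local solutions of nonconvex problems are as accurate as global ones up to statistical error [12, 20], or that local algorithms find the true variables under a signal-strength condition [10, 21]. Neither kind of statement decides whether a local minimum of (1) is global when many coefficients are borderline.

Statistical physics predicts rugged landscapes for sparse regression [16] and for mean-field spin glasses [5]. In spin glasses and random graphs, strongly stable local optima have been constructed by second moment methods [6, 13].

We borrow four ideas. Our leave-out arguments are in the spirit of [7]. Lemma 3 is a relative of the isolation estimates of Beier and Vöcking [2]. Lemma 5 is a rigorous version, for Problem (1), of the pseudogap argument of Palmer and Pond [17]; see also [14]. The sign selection in its proof is familiar from discrepancy theory [4].

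### 1.2 Notation and Preliminaries

We write $\ell=\log(np)$, $S\oplus Q$ for a symmetric difference, and $\mathrm{off}(K)$ for a matrix $K$ with its diagonal set to zero. Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences, while $C_0,C_1,C_2$ are fixed. The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants.

For $S\subseteq[p]$, let $P_S$ be the projection onto the span of $X_S$. Let $\beta(S)$ be the least squares coefficients on $S$ and $r_S=(I-P_S)y$ the residual. Put $F(S)=\frac12\|r_S\|^2+\lambda_0|S|$. The *best subset* $S^*$ minimizes $F$. Ties are always broken by one fixed ordering of the subsets. We write

$$\Delta(Q)=F(Q)-F(S^*),\qquad d(Q)=|Q\oplus S^*|.$$

Given $S$ and $j$, let $\widetilde X_j=(I-P_{S\setminus\{j\}})X_j$ and $t_j(S)=\langle\widetilde X_j,y\rangle/\|\widetilde X_j\|$. Thus $t_j(S)=\beta_j(S)\|\widetilde X_j\|$ for $j\in S$, and $t_j(S)=\langle X_j,r_S\rangle/\|\widetilde X_j\|$ for $j\notin S$. The cost of changing the status of $j$ is

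$$e_j(S)=F(S\oplus\{j\})-F(S)=\pm\tfrac12\big(t_j(S)^2-2\lambda_0\big), \tag{3}$$

with the plus sign when $j\in S$. We abbreviate $e_j=e_j(S^*)\ge0$.

## 2 The Level of Collapse

Throughout, $X$ has independent $N(0,1/n)$ entries and $y=X\beta^\dagger+\epsilon$. The vector $\beta^\dagger$ is deterministic, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. Rescaling the columns to unit norm, as in [11], does not change $F(S)$.

**Definition 1.** *A support $S$ is an FSI($k$) minimum if $F(S)\le F(Q)$ for every $Q$ with $|Q\setminus S|\le k$. It is spurious if $\Delta(S)>0$. A support is sparse if it has at most $n/\ell^{30}$ elements.*

The first notion is Definition 4 of [11], expressed in terms of supports. That definition minimizes the penalized objective after the swap, so any number of variables may drop out. One may instead cap the deletions at $k$. Both theorems below then remain true, because the class becomes larger and the proof of Theorem 1 uses only single additions and deletions.

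The effective sparsity is

$$s=\max\big\{1,\ \|\beta^\dagger\|_0,\ pe^{-\tau^2/2}\big\}.$$

The last term is, up to a factor of order $\tau$, the expected number of $p$ null statistics that exceed the threshold.

**Assumption 1.** *The number $\ell$ exceeds a sufficiently large absolute constant, and $1\le\tau\le\ell$. For a slack parameter $\Lambda\ge\ell$, we have $n\ge\Lambda^{80}s$.*

The range of $\tau$ includes the usual tuning $\lambda_0\asymp\sigma^2\log p$. No condition is placed on the magnitudes of the coefficients.

**Theorem 1.** *Let Assumption 1 hold with $\Lambda=\ell$, and let $k\ge1$. With probability at least*

$$1-C\sqrt{\ell D^2/(nk)}-(np)^{-3},$$

*the best subset is sparse and every sparse FSI(1) minimum $Q$ has $d(Q)<k$. In particular, $S^*$ is the only sparse FSI($k$) minimum.*

**Theorem 2.** *Let Assumption 1 hold, and let $1\le k\le D^2/(n\Lambda^{80})$. With probability at least $1-1/\Lambda$, there are at least $e^\Lambda$ sparse spurious FSI($k$) minima $S$ with $\Delta(S)\le\lambda_0/\Lambda$.*

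Distinct sparse supports almost surely have distinct objective values. Hence any two of these minima differ in more than $k$ variables. By the inclusions in [11], each of them is also a partial swap inescapable minimum of order $k$ and a coordinate-wise minimum. The choice $\Lambda=\ell^2$ gives superpolynomially many.

Let $k^*$ be the least $k\ge1$ for which no sparse FSI($k$) minimum is spurious. Taking $\Lambda=\ell$ in both theorems gives the following law.

**Corollary 1.** *Under Assumption 1 with $\Lambda=\ell$, with probability at least $1-2/\ell$,*

$$\ell^{-80}\,\frac{D^2}{n}\ \le\ k^*\ \le\ \Big\lceil \ell^{4}\,\frac{D^2}{n}\Big\rceil .$$

**Example.** Let $n\le p\le n^{O(1)}$, $\tau^2=2\log p$ and $\|\beta^\dagger\|_0=\lfloor n^\alpha\rfloor$, where $0<\alpha<1$.

- Suppose a fixed fraction of the nonzero magnitudes lie within $\sigma$ of the threshold $\tau\sigma$. Then $D\asymp\tau n^\alpha$, so with high probability
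$$k^*=n^{\max\{2\alpha-1,\,0\}+o(1)}.$$
If $0\le b<2\alpha-1$ and $k\le n^b$, there are at least $\exp(n^{c'})$ spurious FSI($k$) minima, for some $c'=c'(\alpha,b)>0$.
- Suppose instead that all nonzero magnitudes exceed $2\tau\sigma$. Then $D\le\tau$, and $k^*=1$ with high probability.

The dimensions, sparsity and penalty are the same in the two cases. Sparsity alone therefore does not determine the level.

**Remark 1.** The theorems concern the pure $L_0$ penalty and independent columns. The logarithmic exponents are not optimized, and the statements are asymptotic in nature. Theorem 2 describes the points at which swap search can stop. It does not assert that a particular initialization leads to a spurious one.

## 3 Structure of the Best Subset

By scaling we take $\sigma=1$, so that $\tau^2=2\lambda_0$. Assumption 1 is in force from now on. For a sufficiently large constant $C_0$, set

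$$m=\frac{D^2}{n},\qquad \bar s=\Big\lfloor\frac n{\Lambda^{30}}\Big\rfloor,\qquad \delta_d=C_0\sqrt{\frac{d\ell}{n}},\qquad\theta=\delta_{4\bar s},\qquad\omega=\Lambda^{-10}.$$

We will often use the bounds $\theta\le\Lambda^{-14}$, $D\le2\tau s$ and $m\le s\le2\bar s/\Lambda^{50}$. Define also

$$\xi_j=\frac{\sqrt n\,\langle X_j,\epsilon\rangle}{\|\epsilon\|},\qquad z_j=\beta^\dagger_j+\xi_j,\qquad\phi_j=\phi(\tau-\beta^\dagger_j)+\phi(\tau+\beta^\dagger_j).$$

The $\xi_j$ are independent standard normal variables, and $D=\tau\sum_j\phi_j$. Let $H=\{j:|\beta_j^\dagger|>2\ell\}$ be the set of very large coefficients.

Let $S_j^+$ and $S_j^-$ be the best supports that contain and omit $j$, respectively. One of them is $S^*$. Put $\gamma_j=|F(S_j^+)-F(S_j^-)|$. Then

$$\gamma_j\le\Delta(Q)\qquad\text{whenever } j\in Q\oplus S^*. \tag{4}$$

The first lemma collects the regularity properties that we need. Its proof is in Section A.1.

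**Lemma 1.** *There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le(np)^{-3}$, on which the following hold.*

*(a) $\|X_U^TX_U-I\|\le\delta_{|U|}$ for all $|U|\le4\bar s$. Also $|\|\epsilon\|^2/n-1|\le\delta_1$ and $\max_j|\xi_j|\le C\sqrt\ell$.*

*(b) If $V_1,V_2$ are disjoint and have the same size $M\in[\ell^2,\bar s]$, then $\sum_{i\in V_1}\|X_{V_2}^TX_i\|\ge cM^{3/2}/\sqrt n$.*

*(c) If $S=S^*$, or $S=S_j^\pm$ with $j\notin H$, then $|S|\le\bar s/2$ and $\|r_S-\epsilon\|^2\le\bar s$. For $j\notin H$, we have $|t_j(S_j^\pm)-z_j|\le\omega$.*

*(d) Every $S$ with $\Delta(S)\le1$ contains $H$. For $j\in H$, the numbers $\beta_j(S^*)$ and $z_j$ have the same sign.*

*(e) $\|\mathrm{off}(X_U^TP_{S^*\setminus U}X_U)\|\le\omega\sqrt{|U|/n}$ for all $|U|\le2\bar s$.*

Part (e) says that refitting the rest of the best subset barely changes the interactions within $U$. Part (a) passes to Schur complements. Thus, for disjoint $T,W$ with $|T\cup W|\le4\bar s$,

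$$\|X_W^T(I-P_T)X_W-I\|\le\theta. \tag{5}$$

Call a support $Q$ *competitive* if $|Q|\le\bar s$ and at least one of the following holds, where $d=d(Q)$:

- $\Delta(Q)\le\tau^2\delta_d\,d$;
- $e_j(Q)\ge0$ for all $j$.

The next lemma shows that a competitive support differs from $S^*$ largely in variables that are cheap to flip.

**Lemma 2.** *On $\mathcal G$, let $|Q|\le\bar s$, $U=Q\oplus S^*$ and $d=|U|\ge1$.*

*(a) $\|r_Q-r_{S^*}\|^2\le C(\tau^2d+\Delta(Q))$.*

*(b) If $Q$ is competitive, then at least $d/2$ indices $j\in U$ satisfy $e_j\le x_d$, where $x_d=C_1\tau^2\delta_d$.*

*Proof.* Let $T=Q\cap S^*=S^*\setminus U$. Normalize the vectors $(I-P_T)X_j$, $j\in U$. Let $R$ be their Gram matrix and $q$ the vector of their inner products with $y$. Lemma 1(a,e) and (5) give $\|R-I\|\le C\delta_d$. Hence, for $V\subseteq U$,

$$F(T\cup V)-F(T)=\lambda_0|V|-\tfrac12q_V^TR_{VV}^{-1}q_V=\tfrac12\sum_{j\in V}(\tau^2-q_j^2)+O(\delta_d\|q\|^2).$$

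The statistic $t_j(T\cup V)$ equals

$$\frac{(R_{VV}^{-1}q_V)_j}{\sqrt{(R_{VV}^{-1})_{jj}}}\quad(j\in V),\qquad\frac{q_j-R_{jV}R_{VV}^{-1}q_V}{\sqrt{1-R_{jV}R_{VV}^{-1}R_{Vj}}}\quad(j\in U\setminus V).$$

Therefore $\|t_U(T\cup V)-q\|\le C\delta_d\|q\|$. Apply these estimates with $V=S^*\setminus Q$ and with $V=Q\setminus S^*$. By (3),

$$\Delta(Q)=\sum_{j\in U}e_j+O(\delta_d\|q\|^2)=-\sum_{j\in U}e_j(Q)+O(\delta_d\|q\|^2), \tag{6}$$

and $\|q\|^2\le2\|t_U(S^*)\|^2\le2\tau^2d+4\sum_Ue_j$.

The first equality in (6) gives $\sum_Ue_j\le2\Delta(Q)+C\tau^2\delta_dd$. Hence $\|q\|^2\le C(\tau^2d+\Delta(Q))$. Both $(P_Q-P_T)y$ and $(P_{S^*}-P_T)y$ have norm at most $2\|q\|$, which proves (a).

For either kind of competitive support, (6) gives $\sum_Ue_j\le C\tau^2\delta_dd$. Since every $e_j$ is nonnegative, (b) follows. □

The next lemma controls the small values of $e_j$ and $\gamma_j$. Its proof is in Section A.2.

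**Lemma 3.** *For every $j$ and all $0<\gamma\le x\le\omega$:*

*(a) $\mathbb P(\mathcal G,\ e_j\le x)\le Cx\phi_j/\tau$.*

*(b) $\mathbb P(\mathcal G,\ e_j\le x,\ \gamma_j\le\gamma)\le C(\gamma/x)\,\big[\mathbb P(e_j\le2x)+\mathbb P(\mathcal G^c)\big]$.*

## 4 Collapse of the Hierarchy

**Lemma 4.** *Let $h\ge1$. The probability that $\mathcal G$ holds and some competitive support has $d(Q)\ge h$ is at most $C\sqrt{\ell m/h}$.*

*Proof.* Suppose $d(Q)\in[h',2h')$, where $h'=2^ih\le2\bar s$. By Lemma 2(b), at least $h'/2$ indices have $e_j\le x_{2h'}$. We have $x_{2h'}\le C_1\ell^2\theta\le\omega$. By Lemma 3(a) and Markov's inequality, the probability of this event is at most

$$\frac{Cx_{2h'}D}{\tau^2h'}\le C\sqrt{\frac{\ell m}{h'}}.$$

Summing over $i\ge0$ completes the proof. □

*Proof of Theorem 1.* With $\Lambda=\ell$, every sparse FSI(1) minimum is competitive. Apply Lemma 1(c), and Lemma 4 with $h=k$. An FSI($k$) minimum $Q$ with $d(Q)<k$ satisfies $F(Q)\le F(S^*)$, so almost surely $Q=S^*$. □

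## 5 Stability of the Best Subset

For the lower bound we need $S^*$ to beat its swap neighbors by a definite margin. Section 5.1 treats short moves. Section 5.2 treats long moves that consist mostly of deletions.

### 5.1 Short Moves

Lemma 3(a) allows the number of indices with $e_j\le x$ to be linear in $x$. For small $x$ it is in fact at most quadratic. If many variables were cheap to flip, their interactions would make it profitable to flip some of them together.

**Lemma 5.** *On $\mathcal G$, for all $n^{-1/2}\le u\le\ell\sqrt{s/n}$,*

$$\#\{j:e_j\le\tau^2u\}\le4\ell^5nu^2.$$

*Proof.* Let $M_0=\lceil\ell^2nu^2\rceil$ and $M=\lceil\ell^3\rceil M_0$. Then $M\le4\ell^5nu^2\le\bar s$. Suppose that $Z$ is a set of $M$ indices with $e_j\le\tau^2u$. We derive a contradiction.

**Step 1: a consequence of optimality.** Let $T=S^*\setminus Z$, $K=X_Z^T(I-P_T)X_Z$ and $r=r_{S^*}$. For $j\in Z$ define

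$$v_j=\beta_j(S^*),\qquad \widetilde e_j=\tfrac12v_j^2K_{jj}-\lambda_0\qquad(j\in S^*),$$

$$v_j=-\frac{\langle r,X_j\rangle}{K_{jj}},\qquad\widetilde e_j=\lambda_0-\frac{\langle r,X_j\rangle^2}{2K_{jj}}\qquad(j\notin S^*).$$

By (3) and (5), $|v_j|\asymp\tau$. For $V\subseteq Z$, the vector $r+\sum_{j\in V}v_j(I-P_T)X_j$ is the residual of a coefficient vector supported in $S^*\oplus V$. Therefore

$$0\le\Delta(S^*\oplus V)\le\sum_{j\in V}\widetilde e_j+\tfrac12\sum_{i\ne j\in V}v_iv_jK_{ij}.$$

Replacing $K_{jj}$ by $\|(I-P_{S^*\setminus\{j\}})X_j\|^2$ turns $\widetilde e_j$ into $e_j$. The latter norm is a Schur complement within $K$, and $\|\mathrm{off}(K)\|\le3\delta_M$. So it equals $K_{jj}-O(\delta_M^2)$, and

$$\widetilde e_j\le\tau^2(u+C\delta_M^2)\le\tau^2\big(u+\omega\sqrt{M/n}\big).$$

Define $J_{ij}=v_iv_j\langle X_i,X_j\rangle/\tau^2$ for $i\ne j$, and $J_{ii}=0$. Using Lemma 1(e), we obtain

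$$w^TJw\ge-u'\sum_jw_j,\qquad u'=2u+C\omega\sqrt{M/n}, \tag{7}$$

for all $w\in\{0,1\}^Z$. Since $J$ has zero diagonal, independent rounding of the coordinates extends (7) to all $w\in[0,1]^Z$.

**Step 2: a vector that violates (7).** Put $b=M_0^{3/2}/\sqrt n$. By Lemma 1(a), $\|J_{VV}\|\le C\delta_{|V|}$ for every $V\subseteq Z$. Averaging over the subsets of size $2M_0$ gives one such subset $V$ with

$$\mathbf 1_V^TJ\mathbf 1_V\le C(M_0/M)^2M\delta_M\le Cb/\ell.$$

Split $V$ into halves $V_1,V_2$. Let $\chi_{V_2}$ consist of independent uniform signs. For $i\in V_1$, put $\chi_i=-\alpha\,\mathrm{sign}(J_{iV_2}\chi_{V_2})$, where $0<\alpha\le1$. Set $\chi=0$ outside $V$.

Khintchine's inequality and Lemma 1(b) give $\mathbb E\sum_{i\in V_1}|J_{iV_2}\chi_{V_2}|\ge cb$. The $V_2\times V_2$ block of $\chi^TJ\chi$ has mean zero. The $V_1\times V_1$ block is at most $C\alpha^2M_0\delta_{M_0}$. Hence

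$$\mathbb E\,\chi^TJ\chi\le\big(-2c\alpha+C\alpha^2\sqrt\ell\big)\,b.$$

Take $\alpha$ to be a small constant multiple of $\ell^{-1/2}$. Then some realization satisfies $\chi^TJ\chi\le-cb/\sqrt\ell$. Averaging (7) over the two vectors $w=(\mathbf 1_V\pm\chi)/2$ yields

$$cb/\sqrt\ell\le Cb/\ell+4u'M_0.$$

But $u\le\ell^{-1}\sqrt{M_0/n}$, so $u'M_0\le2b/\ell+C\omega\ell^{3/2}b\le Cb/\ell$. This is a contradiction for large $\ell$. □

**Lemma 6.** *Let $0<\eta<1$. With probability at least $1-\eta\ell^7-\mathbb P(\mathcal G^c)$, every $Q$ with $1\le d(Q)\le m$ satisfies*

$$\Delta(Q)>\eta\tau^2\sqrt{d(Q)/n}. \tag{8}$$

*Proof.* Work on $\mathcal G$. Suppose (8) fails for some $Q$ with $d(Q)\in[h,2h)$, where $h\le m$ is a power of two. Then $Q$ is competitive. Put $x=x_{2h}$ and $\gamma=\eta\tau^2\sqrt{2h/n}$. By Lemma 2(b) and (4), at least $h/2$ indices satisfy both $e_j\le x$ and $\gamma_j\le\gamma$.

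Lemma 5 gives $\sum_j\mathbb P(e_j\le2x)\le C\ell^6h+p\,\mathbb P(\mathcal G^c)$. Also $\gamma/x\le C\eta/\sqrt\ell$. By Lemma 3(b), the expected number of such indices on $\mathcal G$ is at most $C\eta\ell^{11/2}h$. Apply Markov's inequality and sum over the $O(\ell)$ values of $h$. □

### 5.2 Long Deletions

From here on we assume $m\ge\Lambda^{80}$, as the hypothesis of Theorem 2 implies. Put

$$d_0=\Lambda^{-22}m,\qquad d_1=\Lambda^6m,\qquad\nu=\Lambda^2\tau^2/D.$$

Let $\mathcal D$ be the event that $\mathcal G$ holds and every competitive support has $d(Q)<d_1$. By Lemma 4, $\mathbb P(\mathcal D^c)\le2\Lambda^{-2}$.

A cheap long deletion would make the model size drop sharply just above $\lambda_0$. The regularization path has room for few such drops, and a scaling argument shows that $\lambda_0$ is no more likely to host one than nearby penalties are.

**Lemma 7.** *With probability at least $1-C\Lambda^{-2}$, every $Q$ with $d(Q)\ge d_0$ and $|Q\setminus S^*|\le d(Q)/4$ satisfies $\Delta(Q)>\nu\,d(Q)$.*

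*Proof.* Let $\kappa=4\Lambda^2/D$ and $N=\lceil\Lambda^{31}\rceil$. Set $\lambda^{(i)}=(1+\kappa)^{2i}\lambda_0$ for $0\le i\le N$. Let $n_i$ be the size of the best support at penalty $\lambda^{(i)}$ *among those containing $H$*. The sequence $n_i$ is nonincreasing. Let $B_i$ be the event that $n_i-n_{i+1}\ge d_0/4$.

**The events $B_i$ are almost equally likely.** Define

$$y^{(i)}=X_H\beta_H^\dagger+(1+\kappa)^{-i}(y-X_H\beta^\dagger_H).$$

For supports containing $H$, replacing $y$ by $y^{(i)}$ multiplies every residual by $(1+\kappa)^{-i}$. So $B_i$ holds for $y$ exactly when $B_0$ holds for $y^{(i)}$.

Given $X$, both responses are Gaussian. The Kullback–Leibler divergence between the laws of $(X,y^{(i)})$ and $(X,y)$ is at most $C(N\kappa)^2(n+\|\beta^\dagger_{H^c}\|^2)$. Since $\|\beta^\dagger_{H^c}\|^2\le4\ell^2s\le n$, Pinsker's inequality gives

$$|\mathbb P(B_i)-\mathbb P(B_0)|\le CN\kappa\sqrt n\le C\Lambda^{33}/\sqrt m\le C\Lambda^{-7}.$$

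**Few of them occur.** Work on $\mathcal D$, and let $S_i$ be the unrestricted best support at penalty $\lambda^{(i)}$. Then $|S_i|\le|S^*|$ and

$$\Delta(S_i)\le(\lambda^{(N)}-\lambda_0)\,d(S_i)\le C\Lambda^{33}\tau^2d(S_i)/D\le\tau^2d(S_i)/\sqrt n.$$

Thus $S_i$ is competitive and $d(S_i)<d_1$. It follows that $\Delta(S_i)\le C\Lambda^{39}\tau^2D/n\le1$. By Lemma 1(d), $S_i\supseteq H$, so $n_i=|S_i|$.

Consequently $n_0-n_N<d_1$, and at most $4d_1/d_0$ of the events $B_i$ occur. Averaging over $0\le i<N$ gives

$$\mathbb P(B_0)\le\frac{4d_1}{d_0N}+\mathbb P(\mathcal D^c)+C\Lambda^{-7}\le C\Lambda^{-2}.$$

**A violation implies $B_0$.** On $\mathcal D$, let $Q$ violate the lemma and put $d=d(Q)$. Then $|Q|\le|S^*|-d/2$. Since $\lambda^{(1)}-\lambda_0\ge4\nu$, comparing $S_1$ with $Q$ at penalty $\lambda^{(1)}$ gives

$$|S_1|\le|Q|+\Delta(Q)/(4\nu)\le|S^*|-d/4.$$

Hence $B_0$ occurs. □

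## 6 Counting Spurious Minima

Let $g=\mathrm{sign}(\beta(S^*))\in\{-1,0,1\}^p$. The direction $Xg$ is correlated with the noise, because $S^*$ was chosen using the data. The size of this correlation is where the search degrees of freedom enter the lower bound.

**Lemma 8.** *With probability at least $1-C\Lambda^{-2}$, we have $\langle\epsilon,Xg\rangle\ge D/(2\tau)$.*

*Proof.* Let $g_j^\circ=\mathrm{sign}(z_j)\mathbb 1[|z_j|>\tau]$. The variables $g_j^\circ\xi_j$ are independent, with means $\phi_j$. Their variances sum to at most

$$\|\beta^\dagger\|_0+Cp\tau e^{-\tau^2/2}\le C\tau s.$$

By Chebyshev's inequality, $\sum_jg_j^\circ\xi_j\ge7D/(8\tau)$ except with probability $C\tau^3s/D^2\le C\tau^3s/n$.

On $\mathcal G$, Lemma 1(c,d) shows that $g_j=g_j^\circ$ unless $j\notin H$ and $||z_j|-\tau|\le\omega$. Since $\omega\ell\le1$, the expected number of such indices is at most $C\omega\sum_j\phi_j=C\omega D/\tau$. Each changes the sum by at most $C\sqrt\ell$. By Markov's inequality, the total change on $\mathcal G$ exceeds $D/(8\tau)$ with probability at most $C\omega\sqrt\ell$.

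Finally, $\langle\epsilon,Xg\rangle=(\|\epsilon\|/\sqrt n)\sum_jg_j\xi_j$, and $\|\epsilon\|/\sqrt n\ge2/3$ on $\mathcal G$. □

Call the data $(X,y)$ *stable* if $\mathcal D$ holds together with the conclusions of Lemma 6 (with $\eta=\Lambda^{-9}$), Lemma 7 and Lemma 8. The data are stable with probability at least $1-C\Lambda^{-2}$.

Fix $X$ and define a map on responses by

$$\Psi(y)=y-aXg(y),\qquad a=\frac{8\Lambda\tau}{D}=\frac{8\Lambda\tau}{\sqrt{nm}}. \tag{9}$$

**Lemma 9.** *Let $k\le d_0/4$. Suppose that $y_1\ne y_2$, that $(X,y_1)$ and $(X,y_2)$ are stable, and that $\Psi(y_1)=\Psi(y_2)$. Let $S_1,S_2$ be the corresponding best subsets. Then $S_1\ne S_2$. For the response $y_1$, the support $S_2$ is an FSI($k$) minimum whose objective is within $\lambda_0/\Lambda$ of the optimum.*

*Proof.* Subscripts $1,2$ on $F$, $\Delta$ and $g$ indicate the response. Put $v=g_1-g_2$ and $u=y_1-y_2=aXv$. Then $\|u\|\le Ca\sqrt{\bar s}\le\omega$.

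**Step 1: the signs agree.** By Lemma 1(a,c,d), every selected variable $j$ has the sign of $\beta_j^\dagger+\langle X_j,\epsilon\rangle$, and this number has magnitude at least $1/2$. It changes by at most $2\|u\|$ between the two responses. So $g_1$ and $g_2$ agree on $S_1\cap S_2$. Thus $v$ has entries $\pm1$ on $S_1\oplus S_2$ and vanishes elsewhere. Since $u\neq0$, we have $S_1\ne S_2$. Put $h=|S_1\oplus S_2|$.

**Step 2: the effect of $u$ on a comparison.** Let $|Q|\le\bar s$, $U=Q\oplus S_2$, $d=|U|\ge1$ and $T=Q\cap S_2$. With residuals computed at $y_2$,

$$F_1(Q)-F_1(S_2)=\Delta_2(Q)+\langle u,r_Q-r_{S_2}\rangle+\tfrac12u^T(P_{S_2}-P_Q)u.$$

Let $\Pi$ project onto the span of $(I-P_T)X_U$. This span contains the range of $P_{S_2}-P_Q$, so $u$ may be replaced by $\Pi u$ in the display. By (5),

$$\|\Pi u\|\le2a\,\|X_U^T(I-P_T)Xv\|\le2a\big(\sqrt d+\theta\sqrt h\big).$$

Lemma 2(a) gives $\|r_Q-r_{S_2}\|\le C(\tau\sqrt d+\sqrt{\Delta_2(Q)})$. Use the inequality of arithmetic and geometric means, and then $\|\Pi u\|\le1\le\tau\sqrt d$. This yields

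$$F_1(Q)-F_1(S_2)\ \ge\ \tfrac12\Delta_2(Q)-C_2a\tau\big(d+\theta\sqrt{dh}\big). \tag{10}$$

**Step 3: the two best subsets are close.** Take $Q=S_1$ in (10). The left side is nonpositive, so

$$\Delta_2(S_1)\le4C_2a\tau h\le\tau^2h/\sqrt n.$$

Hence $S_1$ is competitive for $y_2$, and $h<d_1=\Lambda^6m$. Exchanging the roles of the two responses gives

$$\Delta_1(S_2)\le4C_2a\tau d_1\le C\Lambda^7\tau^2D/n\le\lambda_0/\Lambda.$$

We also obtain $\theta\sqrt h\le\Lambda^{-11}\sqrt m=\sqrt{d_0}$.

**Step 4: no swap improves $S_2$.** Let $Q\ne S_2$ satisfy $|Q\setminus S_2|\le k$. Then $|Q|\le\bar s$.

If $d\le d_0$, the last term of (10) is at most

$$2C_2a\tau\sqrt{dd_0}=16C_2\Lambda^{-10}\tau^2\sqrt{d/n}.$$

By (8), $\Delta_2(Q)>\Lambda^{-9}\tau^2\sqrt{d/n}$. So the right side of (10) is positive.

If $d>d_0$, the last term is at most $2C_2a\tau d=16C_2\nu d/\Lambda$. Since $|Q\setminus S_2|\le d/4$, Lemma 7 gives $\Delta_2(Q)>\nu d$. The right side of (10) is again positive. □

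*Proof of Theorem 2.* The hypothesis gives $m\ge\Lambda^{80}$ and $k\le d_0/4$. Let $\mathcal N(y)$ be the number of FSI($k$) minima $S$ with $|S|\le\bar s$ and $\Delta(S)\le\lambda_0/\Lambda$. For fixed $X$, define

$$E=\{y:\ (X,y)\text{ is stable and }\mathcal N(y)\le e^{2\Lambda}\}.$$

Consider the points of $E$ that have a given image under $\Psi$, and let $y_1$ be one of them. By Lemma 9, their best subsets are distinct, and all are counted by $\mathcal N(y_1)$. So $\Psi$ is at most $e^{2\Lambda}$-to-one on $E$.

Let $f$ be the density of $N(X\beta^\dagger,I)$. For $y\in E$, Lemma 8 gives

$$\log\frac{f(\Psi(y))}{f(y)}=a\langle\epsilon,Xg\rangle-\tfrac12a^2\|Xg\|^2\ge4\Lambda-a^2\bar s\ge3\Lambda.$$

Partition $E$ into finitely many pieces according to the value of $g$. On each piece, $\Psi$ is a translation. Therefore

$$e^{3\Lambda}\,\mathbb P(y\in E\mid X)\le\int_Ef(\Psi(y))\,dy=\int f(y')\,\big|\Psi^{-1}(y')\cap E\big|\,dy'\le e^{2\Lambda}.$$

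Averaging over $X$, we conclude that

$$\mathbb P\big(\mathcal N(y)\le e^{2\Lambda}\big)\le e^{-\Lambda}+C\Lambda^{-2}\le1/\Lambda.$$

All the supports counted by $\mathcal N(y)$ are sparse. Almost surely, all but $S^*$ are spurious. □

## A Appendix: Proofs and Technical Details

We use two standard Gaussian estimates; see [19]. Let $\Xi$ have at most $d$ columns and independent $N(0,1/n)$ entries, and let $u\ge d$. Let $W$ be a fixed symmetric matrix with $\|W\|\le2$ and rank at most $\rho$. Let $Y$ be a fixed matrix with at most $d$ columns. Each of the following holds with probability at least $1-e^{-u}$:

$$\Big\|\Xi^TW\Xi-\frac{\operatorname{tr}W}{n}I\Big\|\le C\,\frac{\sqrt{\rho u}+u}{n},\qquad\|Y^T\Xi\|\le C\|Y\|\sqrt{\frac un}. \tag{11}$$

The first is the Hanson–Wright inequality combined with a net argument. The second is the usual bound on the norm of a Gaussian matrix.

We also use the conditional law of one column. Let $X_{-j}$ denote the other columns, and put $w_j=y-X_{-j}\beta^\dagger_{-j}=\beta_j^\dagger X_j+\epsilon$. Then

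$$X_j\mid(y,X_{-j})\ \sim\ N\Big(\frac{\beta_j^\dagger w_j}{n+(\beta_j^\dagger)^2},\ \frac{I}{n+(\beta_j^\dagger)^2}\Big). \tag{12}$$

### A.1 Proof of Lemma 1

The constants are chosen so that each of the finitely many families of bounds below fails with probability at most $(np)^{-4}$.

**Part (a).** Apply (11) with $W=I$ and $u=C|U|\ell$, and take a union bound over $U$. The other claims follow from normal and chi-squared tail bounds. In the same way, we may assume that

$$\|P_U\epsilon\|^2\le C|U|\ell\qquad\text{for all }U. \tag{13}$$

**Part (b).** Condition on $X_{V_2}$, and suppose $X_{V_2}^TX_{V_2}\succeq I/2$. The variables $\|X_{V_2}^TX_i\|^2$, $i\in V_1$, are independent and stochastically dominate $\chi^2_M/(2n)$. For small $c$, each is below $cM/n$ with probability at most $e^{-M}$. The probability that at least half of them are is at most $2^Me^{-M^2/2}$. Since $M\ge\ell^2$, we can take a union bound over the at most $p^{2M}$ pairs of sets.

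**Parts (c) and (d).** Call $S$ *low* if $F(S)\le\frac12\|\epsilon\|^2+\ell^3s$. Comparison with $\beta^\dagger$ shows that every $S_j^+$ is low, and so is every $S$ with $\Delta(S)\le1$. For $j\notin H$, setting the $j$th coordinate of $\beta^\dagger$ to zero raises the loss by at most $C\ell^2$. So $S_j^-$ is low as well.

Let $S$ be low, and put $U=S\cup\mathrm{Supp}(\beta^\dagger)$ and $t=|U|$. We have

$$F(S)\ge\tfrac12\|\epsilon\|^2-\tfrac12\|P_U\epsilon\|^2+\lambda_0(t-s),$$

so $\|P_U\epsilon\|^2\ge\tau^2t-3\ell^3s$. Use the Chernoff bound with parameter $(1-\tau^{-2})/2$. The probability that some $U$ of size $t$ satisfies this inequality is at most

$$\Big(\frac{ep}t\Big)^t\tau^te^{-(\tau^2-1)t/2}e^{3\ell^3s/2}\le\Big(\frac{5\tau s}t\Big)^te^{3\ell^3s/2}.$$

For $t\ge\ell^4s$ this is at most $e^{-t/2}$. We may therefore assume that $t<\ell^4s$ for every low $S$.

The vector $r_S-\epsilon=X(\beta^\dagger-\beta(S))$ lies in the span of $X_U$. Hence

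$$\|r_S-\epsilon\|^2\le2\|r_S-\epsilon\|\,\|P_U\epsilon\|+2\ell^3s.$$

By (13) and part (a), both $\|r_S-\epsilon\|^2$ and $\|\beta^\dagger-\beta(S)\|^2$ are at most $C\ell^5s\le\bar s$. This proves the first assertion of (c).

Next, let $S=S_j^\pm$ be low, and put $v=X_{-j}(\beta^\dagger-\beta(S))_{-j}$. By (5), whether or not $j\in S$,

$$t_j(S)=(1+O(\theta))\Big(\beta_j^\dagger\|X_j\|^2+\langle X_j,\epsilon\rangle+\langle X_j,v\rangle\Big).$$

We bound the last term separately in the two cases.

- For $S=S_j^+$, the vector $\beta(S)_{-j}$ is determined by $X_j$, $\epsilon$ and the projections of the other columns onto $X_j^\perp$. Given these, $X_{-j}^TX_j\sim N(0,\|X_j\|^2I/n)$. So we may assume $|\langle X_j,v\rangle|\le C\sqrt{\ell\bar s/n}$.
- For $S=S_j^-$, the vector $v$ is determined by $(y,X_{-j})$. By part (a), the mean in (12) has norm at most $C|\beta_j^\dagger|/\sqrt n$. So we may assume $|\langle X_j,v\rangle|\le C(|\beta^\dagger_j|+\sqrt\ell)\sqrt{\bar s/n}$.

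In both cases,

$$|t_j(S)-z_j|\le C\theta\big(|\beta_j^\dagger|+\sqrt\ell\big). \tag{14}$$

For $j\notin H$ the right side is at most $\omega$, which completes (c).

For $j\in H$, (14) shows that $t_j(S)$ has the sign of $z_j$ and that $|t_j(S)|\ge3\ell/2$. Suppose some support that omits $j$ has $\Delta\le1$. Then $\Delta(S_j^-)\le1$, so $S_j^-$ is low. By (3), adding $j$ to $S_j^-$ lowers $F$ by more than $\ell^2/2>1$, which is impossible. This proves (d).

**Part (e).** Fix disjoint sets $A,B$ with $B\cap H=\emptyset$. Put $U=A\cup B$, and assume $d=|U|\le2\bar s$. Let $A\cup T$, with $T\cap U=\emptyset$, be the best support that contains $A$ and avoids $B$. When $A=U\cap S^*$ and $B=U\setminus S^*$, we have $T=S^*\setminus U$, and $B\cap H=\emptyset$ by (d).

There are at most $(2p)^d$ pairs $(A,B)$ of total size $d$. It therefore suffices to bound the three blocks of $X_U^TP_TX_U$ for a fixed pair, with failure probability $e^{-C'd\ell}$ for a large constant $C'$. We do so on the event that $|T|\le\bar s$ and that (a) and (13) hold.

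*The $A\times A$ block.* Let the columns of $O_A$ be an orthonormal basis for the span of $X_A$. The set $T$ is determined by $X_A$, $\epsilon$ and $(I-P_A)X$. Given these, $\Gamma=O_A^TX_T$ has independent $N(0,1/n)$ entries.

Put $G=X_T^T(I-P_A)X_T\succeq I/2$ and $Z=\Gamma G^{-1}\Gamma^T$. By (11) with $u=C'd\ell$,

$$\|Z-\mu I\|\le C\ell\sqrt{\bar sd}/n,\qquad\mu=\operatorname{tr}(G^{-1})/n\le2\bar s/n.$$

The Woodbury identity gives

$$O_A^TP_TO_A=\Gamma(G+\Gamma^T\Gamma)^{-1}\Gamma^T=I-(I+Z)^{-1}.$$

So $X_A^TP_TX_A$ is within $C\ell\sqrt{\bar sd}/n$ of $\frac{\mu}{1+\mu}X_A^TX_A$. By (a), it is also within $C\ell\sqrt{\bar sd}/n$ of $\frac\mu{1+\mu}I$.

*The blocks involving $B$.* Let $\mathbb P_0$ be the law of the data when $\beta_B^\dagger$ is replaced by zero. Under $\mathbb P_0$, the matrix $X_B$ is independent of $y$ and the other columns, and these determine $T$. Apply (11) with $u=\ell^3d$. Outside an event of $\mathbb P_0$-probability $2e^{-\ell^3d}$, the condition $|T|\le\bar s$ implies

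$$\Big\|X_B^TP_TX_B-\frac{|T|}nI\Big\|\le\frac{C\ell^3\sqrt{\bar sd}}n,\qquad\|X_A^TP_TX_B\|\le C\|P_TX_A\|\sqrt{\frac{\ell^3d}n}.$$

By (a), $\|P_TX_A\|\le2\theta$. By (a) and (13), the likelihood ratio satisfies

$$\frac{d\mathbb P}{d\mathbb P_0}=\exp\Big(\langle\epsilon,X_B\beta^\dagger_B\rangle+\tfrac12\|X_B\beta_B^\dagger\|^2\Big)\le e^{C\ell^2d}.$$

So the failure probability under $\mathbb P$ is at most $e^{-\ell^3d/2}$.

Altogether, $X_U^TP_TX_U$ is within $C\ell^3\sqrt{\bar sd}/n\le\frac\omega2\sqrt{d/n}$ of a diagonal matrix. Removing the diagonal at most doubles the norm of the difference, and (e) follows. □

### A.2 Proof of Lemma 3

On $\mathcal G$, every $j\in H$ has $e_j>1$. So we assume $j\notin H$. We split the events according to whether $j\in S^*$ and according to the sign of $t_j(S^*)$. We treat the positive sign. The negative sign is symmetric, with $\phi(\tau+\beta^\dagger_j)$ in place of $\phi(\tau-\beta_j^\dagger)$.

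Let $(S^\circ,S')=(S_j^+,S_j^-)$ in the case $j\in S^*$, and $(S^\circ,S')=(S_j^-,S_j^+)$ in the other case. We will condition on everything except one real Gaussian variable $\zeta$, chosen so that $S^\circ$ and $F(S^\circ)$ do not depend on it. Define

$$e(\zeta)=e_j(S^\circ),\qquad G(\zeta)=F(S')-F(S^\circ),$$

$$I_1=\{\zeta:t_j(S^\circ)>0,\ 0\le e(\zeta)\le x\},\qquad I_2=\{\zeta:t_j(S^\circ)>0,\ x<e(\zeta)\le2x\}.$$

Call $\zeta$ *good* if the resulting data lie in $\mathcal G$. If $I_1$ has no good point, the conditional probabilities to be bounded are zero. Otherwise, we claim the following.

(i) $I_1$ and $I_2$ are intervals of length $\asymp x/\tau$. On their union, the density of $\zeta$ is $\asymp\phi(\tau-\beta^\dagger_j)$.

(ii) If $\zeta_1,\zeta_2\in I_1\cup I_2$, $e(\zeta_1)<e(\zeta_2)$, and $\zeta_2$ is good, then $G(\zeta_2)\ge G(\zeta_1)+\frac\tau2|\zeta_2-\zeta_1|$.

Claim (i) gives part (a). By (ii), the good points of $I_1$ with $0\le G\le\gamma$ lie in an interval of length $2\gamma/\tau$. By (i), their conditional probability is at most $C\gamma/x$ times that of $I_2$.

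If there is at least one such point, (ii) shows that $G>0$ at every good point of $I_2$. At those points $S^*=S^\circ$ and $e_j\le2x$. So $I_2$ is contained in $\{e_j\le2x\}\cup\mathcal G^c$, and part (b) follows by averaging over the conditioning. It remains to prove the claims.

**The case $j\in S^*$.** Condition on $X$ and on the component of $\epsilon$ orthogonal to $X_j$. Let

$$\zeta=\beta_j^\dagger+\langle\epsilon,X_j\rangle/\|X_j\|\sim N(\beta_j^\dagger,1).$$

Changing $\zeta$ moves $y$ along $X_j$. This leaves the objective of every support containing $j$ unchanged. The statistic $t_j(S^\circ)$ is affine in $\zeta$, with slope $1+O(\theta)$.

At a good point of $I_1\cup I_2$, Lemma 1(a,c) shows that $\zeta$, $z_j$ and $t_j(S')$ all equal $\tau+O(\omega)$. Since $|\tau-\beta_j^\dagger|\le3\ell$ and $\omega\ell\le1$, claim (i) follows.

For (ii), we have $\zeta_1<\zeta_2$. Let $r'$ be the residual of $S'$ at $\zeta_2$, and use the same coefficients at $\zeta_1$. The residual becomes $r'-(\zeta_2-\zeta_1)X_j/\|X_j\|$. Hence

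$$G(\zeta_1)\le G(\zeta_2)-(\zeta_2-\zeta_1)\frac{\langle r',X_j\rangle}{\|X_j\|}+\tfrac12(\zeta_2-\zeta_1)^2.$$

Here $\langle r',X_j\rangle/\|X_j\|=\tau+O(\omega)$ and $\zeta_2-\zeta_1=O(\omega)$, which proves (ii).

**The case $j\notin S^*$.** Condition on $(y,X_{-j})$. This fixes $S^\circ$ and its residual $r$. Condition also on the component of $X_j$ orthogonal to $r$, and let

$$\zeta=\sqrt n\,\langle X_j,r\rangle/\|r\|.$$

At a good point, $r$ and $w_j$ are both within $\sqrt{\bar s}$ of $\epsilon$. So $\|r\|$ and $\langle w_j,r\rangle/\|r\|$, which do not depend on $\zeta$, equal $\sqrt n(1+O(\theta))$. By (12), $\zeta$ is Gaussian with mean $\beta_j^\dagger+O(\omega)$ and variance $1+O(\ell^2/n)$.

Let $\rho$ be the norm of the component of $X_j$ orthogonal to both $r$ and $X_{S^\circ}$. Then

$$t_j(S^\circ)=\frac{\|r\|}{\sqrt n}\cdot\frac{\zeta}{\sqrt{\rho^2+\zeta^2/n}}.$$

Evaluating this at a good point of $I_1$ and using (5) shows that $\rho=1+O(\theta)$. Thus $t_j(S^\circ)$ is increasing in $\zeta$, with slope $1+O(\theta)$ for $|\zeta|\le4\ell$. It follows that $\zeta=\tau+O(\omega)$ on $I_1\cup I_2$, and (i) holds.

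For (ii), we now have $\zeta_1>\zeta_2$. Let $\beta'$ and $r'$ be the coefficients and residual of $S'$ at $\zeta_2$. Using $\beta'$ at $\zeta_1$ gives the residual

$$r'-\beta'_j(\zeta_1-\zeta_2)\frac{r}{\sqrt n\,\|r\|}.$$

By Lemma 1(c), $\beta_j'=\tau+O(\omega)$ and $\langle r',r\rangle/(\sqrt n\|r\|)=1+O(\theta)$. Expanding the squared norm gives $G(\zeta_1)\le G(\zeta_2)-\frac\tau2(\zeta_1-\zeta_2)$. □
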